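# Optimal Gradient Bounds for Maxout Networks and Consequences to Parameter Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal stochastic order bounds on the directional derivatives of a maxout network with Gaussian weights and arbitrary biases independent of the weights. They strengthen both sides of the main theorem of Tseran & Montúfar (2023) under the same hypotheses, and they extend to volumes of every dimension. For Gaussian or zero biases, we express the exact distribution through independent random variables. At constant width, we then identify the unique weight variance for which the mean squared derivative neither vanishes nor explodes, and find this mean up to constants depending only on the maxout rank. For rank at least three, the same variance makes every singular value of the Jacobian but the first decay exponentially with depth, at any width. We also obtain results for convolutional networks, length distortion, and the NTK.

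## 1 Introduction

We ask how large and how small the gradients of a randomly initialized maxout network can be, and what the answer implies for the choice of the weight variance. All our results hold at finite width and depth.

**Maxout networks.** A maxout unit of rank $K$ (Goodfellow et al., 2013) outputs the largest of $K$ affine functions. Its gradient is the weight vector of the winning function, which is no longer Gaussian because it has been selected. Let $g_1,\dots,g_K$ be independent standard Gaussians. Tseran & Montúfar (2023, Theorem 3.1) bounded the contribution of each unit to a squared directional derivative between $\min_k g_k^2$ and $\max_k g_k^2$. To our knowledge these are the best bounds available at finite width; Liang et al. (2022) treat the infinite-width kernel. We show that the optimal bounds are given by $g_1^2$ and $(\max_k g_k)^2$.

**Parameter initialization.** For ReLU networks, the variance proposed by He et al. (2015) was analyzed at finite width by Hanin (2018) and Hanin & Nica (2020). Kogler et al. (2026) prove large-depth limit theorems for leaky ReLU networks. For maxout networks, Tseran & Montúfar (2021) proposed the variance $c/\text{fan-in}$ with $c=1/\mathscr M$, where $\mathscr M=\mathbb E[(\max_k g_k)^2]$. Their later work supports this choice by an exact formula for the mean activation length and an approximate analysis of gradients in wide networks. However, its rigorous upper bounds on the gradients grow exponentially with depth at this value of $c$. Our bound on the mean is independent of the depth.

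**Signal propagation.** Splitting a perturbation into parts parallel and perpendicular to the activations is an established technique (Raghu et al., 2017; Roberts et al., 2022). Caesar (2026) uses an exact low-dimensional chain to study single-argument activations at finite width. Tseran & Montúfar (2023, Theorem 3.3) used the splitting to describe maxout derivatives through dependent random angles, and left open a description by independent variables. We continue their calculation to obtain one.

**Inference after selection.** Our bounds rest on a scalar comparison, Lemma A.2. In statistical terms, it concerns the coverage of a symmetric confidence interval for the mean of the population with the largest observation. Fuentes et al. (2018) minimize such coverage probabilities over the means, and Benjamini et al. (2019) show that selecting the larger of two observations requires no adjustment. We give a full proof of the lemma and claim no priority for it.

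**Contributions.**

- We prove **optimal stochastic order bounds** for directional derivatives and volumes (Theorem 3.1). They give bounds on moments and singular values (Corollary 3.2), and the moment bounds extend to convolutional networks (Corollary 3.3).
- We obtain the **exact distribution** for Gaussian or zero biases (Theorem 3.4), the exact mean for zero biases (Corollary 3.5), and matching bounds on the mean for Gaussian biases (Theorem 3.6).
- We derive **implications** for initialization (Corollary 4.1), length and volume distortion (Corollary 5.1), and the NTK (Corollary 5.2).

## 2 Preliminaries

**Architecture.** The network $\mathcal N$ has $n_0$ inputs, $d=L-1\ge1$ maxout layers of rank $K\ge2$ and widths $n_1,\dots,n_d$, and a linear output layer of width $n_L$. For an input $x^{(0)}=x\neq0$, the activations are
$$x^{(l)}_i=\max_{k\in[K]}\big\{\langle W^{(l)}_{i,k},x^{(l-1)}\rangle+b^{(l)}_{i,k}\big\}.$$
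The weights are independent centered Gaussians. Their variance is $\sigma_l^2=c/n_{l-1}$ in hidden layer $l$ and $1/n_d$ in the output layer. We consider two settings for the biases.

- *Arbitrary biases:* the biases have any joint distribution and are independent of the weights.
- *Gaussian biases of scale $\beta\ge0$:* in addition, the hidden biases are independent with $b^{(l)}_{i,k}\sim N(0,\beta^2\sigma_l^2)$.

The default setting of Tseran & Montúfar (2023) is $\beta=1$, and their training experiments use $\beta=0$.

**Input-output Jacobian.** Let $\overline W^{(l)}$ be the matrix whose $i$th row is the weight vector attaining the maximum in unit $i$, with ties resolved by the smallest index. Put
$$J_0=I,\qquad J_l=\overline W^{(l)}\cdots\overline W^{(1)},\qquad J=W^{(L)}J_d.$$
Since $x\ne0$, almost surely every $x^{(l)}$ is nonzero, there are no ties, and $J$ is the Jacobian of $\mathcal N$ at $x$. Its singular values are $s_1\ge s_2\ge\cdots$. Throughout, $u$ is a fixed unit vector. For a matrix $M$ we write $\operatorname{vol}^2(M)=\det(M^TM)$, so that $\operatorname{vol}^2(Ju)=\|Ju\|^2$.

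**Random variables.** We write $X\le_{st}Y$ if $\Pr(X>t)\le\Pr(Y>t)$ for all $t$. Let $\Xi$ be the maximum of $K$ independent standard Gaussians, let $\Xi_{l,i}$ be independent copies, and set
$$\mathscr M=\mathbb E[\Xi^2],\qquad v=\operatorname{Var}[\Xi^2]/\mathscr M^2,\qquad S_l=\sum_{i=1}^{n_l}\Xi_{l,i}^2 .$$
For $K=2$ we have $\Xi^2\sim\chi_1^2$, and for $K\ge3$ we have $\mathscr M>1$; see Appendix A. The symbol $\asymp$ means equality up to positive factors bounded above and below in terms of $K$ alone.

## 3 Results

### 3.1 Bounds on the Input-Output Jacobian

Define the following products, with all factors independent:
$$D_*=\frac{\chi^2_{n_L}}{n_0}\prod_{l=1}^{d}\frac{c}{n_l}S_l,\qquad D_j=\frac{\chi^2_{n_L-j+1}}{n_0}\prod_{l=1}^{d}\frac{c}{n_l}\chi^2_{n_l-j+1}.$$

**Theorem 3.1** (Optimal bounds). *For arbitrary biases and every input,*
$$\frac{\chi^2_{n_L}}{n_0}\prod_{l=1}^{d}\frac{c}{n_l}\chi^2_{n_l}\;\le_{st}\;\|Ju\|^2\;\le_{st}\;\frac{\chi^2_{n_L}}{n_0}\prod_{l=1}^{d}\frac{c}{n_l}\sum_{i=1}^{n_l}\Xi_{l,i}^2. \tag{1}$$
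*More generally, if $U\in\mathbb R^{n_0\times m}$ is fixed with orthonormal columns and $m\le\min_{0\le l\le L} n_l$, then*
$$D_1D_2\cdots D_m\;\le_{st}\;\operatorname{vol}^2(JU)\;\le_{st}\;D_*D_2\cdots D_m. \tag{2}$$
*Both bounds are optimal for every architecture, rank, $c$ and $m$. The upper bound is an equality in distribution if the biases vanish and $x$ lies in the range of $U$. The lower bound is the limit in distribution along a sequence of deterministic biases.*

The proof is in Appendix B. In each layer, we condition on the weights in the directions orthogonal to the propagated subspace. This turns the rest of the layer's input into an additional bias, and the law of each unit is then governed by Lemma A.2.

The lower bound in (2) is the exact law for a deep linear network. Thus maxout selection never contracts volumes in distribution, and it affects only one of the $m$ factors. For $K=2$ the two bounds coincide, so the law depends on neither the input nor the biases.

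**Corollary 3.2** (Moments and singular values). *For arbitrary biases, every real $t\ge1$ and every $j$,*

(i) $\displaystyle \frac{n_L}{n_0}c^{d}\le\mathbb E\|Ju\|^2\le\frac{n_L}{n_0}(c\mathscr M)^{d}$,

(ii) $\displaystyle \mathbb E\|Ju\|^{2t}\le\Big(\frac{n_L}{n_0}\Big)^t(c\mathscr M)^{td}\exp\Big\{2t(t-1)\Big(\frac1{n_L}+\sum_{l=1}^d\frac1{n_l\mathscr M}\Big)\Big\}$,

(iii) $\displaystyle \mathbb E[s_j^2]\le n_L\,(c\mathscr M^{1/j})^{d}$.

The table compares the bounds. Its last two rows use $K=5$ and $c=1/\mathscr M$. With these values and 20 hidden layers, the upper bound on the mean improves by a factor of more than 5000.

| | Tseran & Montúfar (2023) | This paper |
|---|---|---|
| Lower bound per unit | $\min_k g_k^2$ | $g_1^2$ |
| Upper bound per unit | $\max_k g_k^2$ | $(\max_k g_k)^2$ |
| Mean, factor per layer | $[0.046,\,1.541]$ | $[0.556,\,1]$ |
| $t$th moment bound, factor per layer as $n_l\to\infty$ | $2.778^t$ | $1$ |

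The earlier theory does not cover convolutional networks. Our moment bounds carry over to them unchanged.

**Corollary 3.3** (Convolutional networks). *Let every layer be a convolution with stride one and periodic padding, with $n_l$ channels and kernels supported on $p_l$ positions. Divide the weight variances of Section 2 by $p_l$, and define $J$ with the same rule for ties. Then Corollary 3.2(i) and (ii) hold for arbitrary biases.*

Both corollaries are proved in Appendix C.

### 3.2 Distribution of the Input-Output Jacobian

For Gaussian biases of scale $\beta$, put
$$Q_0=\|x\|^2+\beta^2,\qquad \rho=\langle x,u\rangle/\sqrt{Q_0}.$$

**Theorem 3.4** (Equality in distribution). *Let $S_l$, $Z_l\sim N(0,1)$, $T_l\sim\chi^2_{n_l-1}$ for $l\in[d]$, and $\chi^2_{n_L}$ be mutually independent. Starting from $a_0=\rho$ and $w_0=\sqrt{1-\rho^2}$, define*
$$\begin{aligned}
Q_l&=\sigma_l^2S_lQ_{l-1}+\beta^2,\qquad \kappa_l=1-\beta^2/Q_l,\\
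y_l&=\sigma_l\big(\sqrt{S_l}\,a_{l-1}+Z_lw_{l-1}\big),\\
a_l&=\sqrt{\kappa_l}\,y_l,\qquad w_l=\big((1-\kappa_l)y_l^2+\sigma_l^2T_lw_{l-1}^2\big)^{1/2}.
\end{aligned}\tag{3}$$
*For Gaussian biases of scale $\beta$, we have $\|Ju\|^2\overset{d}{=}\chi^2_{n_L}(a_d^2+w_d^2)/n_d$. In particular, for $\beta=0$,*
$$\|Ju\|^2\overset{d}{=}D_*\bigg[\Big(\rho+\sqrt{1-\rho^2}\sum_{l=1}^dZ_l\sqrt{\pi_{l-1}/S_l}\Big)^2+(1-\rho^2)\pi_d\bigg],\tag{4}$$
*where $\pi_l=\prod_{j\le l}T_j/S_j$ and $D_*$ is built from the same $S_l$.*

**Corollary 3.5** (Exact mean for zero biases). *Let $\theta_l=\prod_{j\le l}\frac{n_j-1}{n_j\mathscr M}$ and $\eta_d=\theta_d+\sum_{l=1}^d\frac{\theta_{l-1}}{n_l\mathscr M}$, with $\theta_0=\eta_0=1$. For zero biases,*
$$\mathbb E\|Ju\|^2=\frac{n_L}{n_0}(c\mathscr M)^d\big[\rho^2+(1-\rho^2)\eta_d\big].$$
*If all hidden widths equal $n$, then $\displaystyle\eta_d=\theta_d+\frac{1-\theta_d}{n(\mathscr M-1)+1}$.*

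The proofs are in Appendix D. They follow the components of the tangent vector along and across the activation vector.

### 3.3 Wide and Deep Networks

Nonzero biases make the coefficients in (3) depend on all earlier layers. We can still determine the order of the mean, uniformly in the depth, width, input, direction and bias scale.

**Theorem 3.6** (Order of the mean). *Let $c=1/\mathscr M$ and $n_1=\dots=n_d=n$, and let the biases be Gaussian of scale $\beta\ge0$. With $\varepsilon=n_0\beta^2/(nQ_0)$,*
$$\frac{n_0}{n_L}\,\mathbb E\|Ju\|^2\;\asymp\;\mathscr M^{-d}+\frac{\rho^2+(1+\varepsilon)/n}{1+\varepsilon\min\{d,n\}}. \tag{5}$$
*The left side is nonincreasing in $d$.*

The proof is in Appendix E. The lower bound uses a change of measure under which the activations grow and the biases lose their influence. The upper bound uses a weighted recursion for the second moments.

**Remark 3.7** (Wide networks). Tseran & Montúfar (2023, Remark 3.4) suggested that the left side of (5) is approximately $1$ in wide and deep networks. For $K\ge3$ this fails in general. With $\beta=1$ and $n_0=n$, the left side has order
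$$\mathscr M^{-d}+\frac{\langle x,u\rangle^2+(1+\|x\|^2)/n}{\|x\|^2+\min\{d,n\}},$$
which tends to zero as $d,n\to\infty$ with $\|x\|$ bounded. With $\beta=0$ and $u\perp x$, it has order $\mathscr M^{-d}+1/n$.

## 4 Implications to Initialization and Network Architecture

**Initialization recommendations.** Although that approximation fails, the value of $c$ recommended by Tseran and Montúfar is exactly the critical one, at every width.

**Corollary 4.1** (Unique critical variance). *Fix $n_0$, $n_L$ and a common hidden width $n\ge1$, and let the biases be Gaussian of any scale $\beta\ge0$. For every $x\neq0$ and $u$, as $d\to\infty$, the mean $\mathbb E\|Ju\|^2$ tends to $0$ if $c<1/\mathscr M$, to a limit in $(0,n_L/n_0]$ if $c=1/\mathscr M$, and to $\infty$ if $c>1/\mathscr M$.*

The proof is in Appendix E. By Corollary 3.2(i), no choice of biases independent of the weights can make the mean explode at $c=1/\mathscr M$.

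**Architecture recommendations.** At $c=1/\mathscr M$, Corollary 3.2(ii) bounds every moment uniformly in depth as long as $\sum_l1/n_l$ is bounded. This condition is also necessary for a bound valid for all inputs and biases, because $D_*$ is attained and
$$\mathbb E[D_*^2]=\Big(\frac{n_L}{n_0}\Big)^2\Big(1+\frac2{n_L}\Big)\prod_{l=1}^d\Big(1+\frac v{n_l}\Big).$$

Large width does not stabilize the rest of the spectrum. At $c=1/\mathscr M$, Corollary 3.2(iii) gives
$$\mathbb E[s_2^2]\le n_L\,\mathscr M^{-d/2}$$
for all hidden widths and arbitrary biases. Hence, in the setting of Corollary 4.1 with $K\ge3$, every $c$ makes either $\mathbb E[s_1^2]$ explode or $\mathbb E[s_2^2]$ vanish, the latter at an exponential rate that width cannot remove. This favors $K=2$ when a deep network without normalization or skip connections should stay sensitive to several input directions at initialization.

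## 5 Implications to Expressivity and NTK

### 5.1 Expected Length and Volume Distortion

Hanin et al. (2021) bounded length and volume distortion in ReLU networks by integrating bounds on the Jacobian. Their method gives the following. Images are measured with multiplicity.

**Corollary 5.1** (Distortion). *Let $M\subset\mathbb R^{n_0}$ be a smooth submanifold of dimension $1\le m\le\min_l n_l$ and unit volume. For arbitrary biases,*
$$\mathbb E[\operatorname{vol}_m(\mathcal N(M))]\le(n_L/n_0)^{m/2}(c^m\mathscr M)^{d/2}.$$
*For $m=1$, the moment $\mathbb E[\operatorname{len}(\mathcal N(M))^{2t}]$ is at most the right side of Corollary 3.2(ii).*

At $c=1/\mathscr M$, expected length therefore stays bounded even in narrow networks, a case left undecided by Tseran & Montúfar (2023). For $K\ge3$, volumes of dimension two or more shrink exponentially.

### 5.2 On-Diagonal NTK

Let $\Theta(x,x)$ be the squared norm of the gradient of a scalar output with respect to all weights.

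**Corollary 5.2** (Mean of the NTK). *For zero biases, $n_0=\dots=n_d=n$, $n_L=1$ and $c=1/\mathscr M$,*
$$\mathbb E[\Theta(x,x)]=\|x\|^2\Big(1+\sum_{j=0}^{d-1}\frac{1+(n-1)\eta_j}{n}\Big).$$
*This equals $(1+d)\|x\|^2$ for $K=2$, and it is $\asymp(1+d/n)\|x\|^2$ for $K\ge3$.*

Both proofs are in Appendix F.

## 6 Discussion

The distribution of a maxout derivative lies between that of a linear network and that of a bias-free maxout network differentiated along its input. Neither end can be moved. The ends coincide for rank two. For higher rank, only one direction gains from the selection, so the variance that stabilizes the largest singular value suppresses the others.

**Limitations.** The weights must be Gaussian. Theorem 3.6 and Corollary 4.1 assume equal hidden widths and Gaussian or zero biases. They concern means, which need not describe typical networks when the depth far exceeds the width. Corollary 3.3 does not cover pooling. We make no claims about training.

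**Future work.** It remains to characterize the bias distributions for which Corollary 4.1 holds, and to find the optimal bounds for orthogonal weights.

# Appendix

Appendix A collects the scalar tools. Appendices B and C prove the results of Section 3.1, Appendix D those of Section 3.2, Appendix E those of Sections 3.3 and 4, and Appendix F those of Section 5.

## A Basics

### A.1 Stochastic Order

The order $\le_{st}$ is preserved by mixtures, by increasing maps, and by sums and products of independent nonnegative variables. We also need a version for dependent factors.

**Lemma A.1.** *Let $F_1,\dots,F_L\ge0$ be adapted to a filtration $(\mathcal F_l)$, and let $F_1',\dots,F_L'\ge0$ be independent. If the conditional law of $F_l$ given $\mathcal F_{l-1}$ is almost surely $\le_{st}F_l'$ for each $l$, then $\prod_lF_l\le_{st}\prod_lF_l'$. The same holds with the order reversed.*

*Proof.* Take the $F_l'$ independent of $\mathcal F_L$. Conditioning on $\mathcal F_{l-1}$ and on $F'_{l+1},\dots,F'_L$ gives
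$$F_1\cdots F_{l-1}F_lF'_{l+1}\cdots F'_L\le_{st}F_1\cdots F_{l-1}F'_lF'_{l+1}\cdots F'_L.$$
Chain these inequalities for $l=L,\dots,1$. The reversed case is identical. ∎

### A.2 The Selected Gaussian

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. For $t>0$, put $p=\Phi(t)$ and $q=1-p$. Then
$$\Pr(|\Xi|\le t)=p^K-q^K=(p-q)\sum_{i=0}^{K-1}p^iq^{K-1-i}.$$
The sum equals $1$ for $K=2$ and is less than $(p+q)^{K-1}=1$ for $K\ge3$. Since $p-q=\Pr(|g_1|\le t)$, this proves the claims about $\Xi$ in Section 2.

**Lemma A.2.** *Let $g_1,\dots,g_K$ be independent standard Gaussians and $h\in\mathbb R^K$. Let $Y_h=g_{k'}$, where $k'$ maximizes $g_k+h_k$. Then*
$$|g_1|\le_{st}|Y_h|\le_{st}|\Xi|.$$

*Proof.* Fix $t\ge0$, let $f(s)=\mathbf 1\{|s|>t\}$, and put
$$F(h)=\mathbb Ef(Y_h)=\sum_{k}\int f(s)\varphi(s)\prod_{j\ne k}\Phi(s+h_k-h_j)\,ds.$$
Since $\varphi$ is bounded and continuous, $F$ is continuously differentiable. With $P_{jk}(y)=\prod_{i\ne j,k}\Phi(y-h_i)$,
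$$\langle h,\nabla F(h)\rangle=\sum_k\sum_{j\ne k}(h_k-h_j)\int f(s)\varphi(s)\varphi(s+h_k-h_j)P_{jk}(s+h_k)\,ds.$$
Consider an unordered pair $\{j,k\}$, labeled so that $\delta=(h_k-h_j)/2\ge0$, and let $\bar h=(h_k+h_j)/2$. Substitute $s=z-\delta$ in the term with outer index $k$, and $s=z+\delta$ in the term with outer index $j$. The two terms add up to
$$-2\delta\int_{\mathbb R}\big[f(z+\delta)-f(z-\delta)\big]\varphi(z+\delta)\varphi(z-\delta)P_{jk}(\bar h+z)\,dz.$$
The bracket is odd in $z$ and the product of densities is even. Hence this equals
$$-2\delta\int_0^\infty\big[f(z+\delta)-f(z-\delta)\big]\varphi(z+\delta)\varphi(z-\delta)\big[P_{jk}(\bar h+z)-P_{jk}(\bar h-z)\big]dz.$$
Both brackets are nonnegative, because $|z+\delta|\ge|z-\delta|$ for $z\ge0$ and $P_{jk}$ is nondecreasing. Thus $\langle h,\nabla F(h)\rangle\le0$ for all $h$, and $\lambda\mapsto F(\lambda h)$ is nonincreasing on $[0,\infty)$.

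It follows that $F(h)\le F(0)=\Pr(|\Xi|>t)$. If $h$ has a unique largest entry $h_k$, then $Y_{\lambda h}=g_k$ for all large $\lambda$, so
$$F(h)\ge\lim_{\lambda\to\infty}F(\lambda h)=\Pr(|g_1|>t).$$
Continuity of $F$ extends this to every $h$. ∎

## B Bounds for the Input-Output Jacobian

We first treat one layer. The Gram–Schmidt step is the classical computation for Gaussian matrices, used for their products by Newman (1986). The factorization over layers follows Hanin & Nica (2020) and Tseran & Montúfar (2023).

**Proposition B.1** (One layer). *Consider $n$ maxout units of rank $K\ge1$ with independent $N(0,\sigma^2)$ weights, fixed biases, and a fixed input $z$, possibly zero. Let $M$ be a fixed matrix with $m\le n$ linearly independent columns. Then*
$$\frac{\operatorname{vol}^2(\overline WM)}{\operatorname{vol}^2(M)}\overset d=\sigma^{2m}R\prod_{j=2}^m\chi^2_{n-j+1},\qquad\text{where}\quad\chi_n^2\le_{st}R\le_{st}\sum_{i=1}^n\Xi_i^2$$
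*and the factors are independent. If the biases vanish and $z$ is a nonzero vector in the range of $M$, then $R\overset d=\sum_i\Xi_i^2$.*

*Proof.* Choose an orthonormal basis $E=(e_1,\dots,e_m)$ of the range of $M$ such that the projection of $z$ onto this range is $\alpha e_1$ with $\alpha\ge0$. Then $z^\perp=z-\alpha e_1$ is orthogonal to every $e_j$. Since $M=EA$ for an invertible $A$, the ratio in the statement equals $\operatorname{vol}^2(\overline WE)$.

By orthogonality, the three arrays
$$g_{i,k}=\langle W_{i,k},e_1\rangle/\sigma,\qquad h_{i,k}=\langle W_{i,k},z^\perp\rangle+b_{i,k},\qquad \big(\langle W_{i,k},e_j\rangle/\sigma\big)_{j\ge2}$$
are independent. Unit $i$ selects the index maximizing $\sigma\alpha g_{i,k}+h_{i,k}$, which does not involve the third array. Hence columns $2,\dots,m$ of $\overline WE/\sigma$ are independent standard Gaussian vectors, independent of the first column $Y$.

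Condition on the array $h$. The entries of $Y$ are then independent. If $\alpha=0$, they are standard Gaussian. If $\alpha>0$, the $i$th entry is distributed as in Lemma A.2 with shift vector $h_{i,\cdot}/(\sigma\alpha)$. So $R=\|Y\|^2$ satisfies the stated bounds conditionally, and therefore unconditionally. In the special case of the statement, $h=0$ and $\alpha>0$, so the entries of $Y$ are copies of $\Xi$.

Finally, a Gram determinant is the product of the squared distances from each column to the span of the preceding ones. For $j\ge2$ this span almost surely has dimension $j-1$. The $j$th squared distance is therefore $\chi^2_{n-j+1}$, conditionally on the preceding columns. ∎

*Proof of Theorem 3.1.* Let $\mathcal F_l$ be generated by all biases and by the weights of the first $l$ layers. Put $J_L=J$ and
$$F_l=\operatorname{vol}^2(J_lU)/\operatorname{vol}^2(J_{l-1}U),\qquad l\in[L].$$
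Given $\mathcal F_{l-1}$, apply Proposition B.1 with $z=x^{(l-1)}$ and $M=J_{l-1}U$, using rank one for the output layer. Inductively, each $F_l$ is almost surely positive, so $J_lU$ has rank $m$ and the next ratio is defined.

We have $\operatorname{vol}^2(JU)=\prod_lF_l$. Lemma A.1 and the identity
$$\frac1{n_d}\prod_{l=1}^d\sigma_l^2=\frac1{n_0}\prod_{l=1}^d\frac c{n_l}\tag{6}$$
give (2). The case $m=1$ is (1).

Suppose that the biases vanish and $x$ lies in the range of $U$. Then $x^{(l-1)}=J_{l-1}x$ is almost surely a nonzero vector in the range of $J_{l-1}U$. Every conditional upper bound is an equality, and hence so is the upper bound in (2).

For the lower bound, take $b^{(l)}_{i,1}=\lambda^l$ and all other biases zero. For fixed weights, induction gives $\|x^{(l-1)}\|=O(\lambda^{l-1})$ as $\lambda\to\infty$. So for large $\lambda$ every unit selects its first feature. Thus $J$ converges almost surely to a product of independent Gaussian matrices. By the rank-one case of the argument above, the squared volume for this product has the law of $D_1\cdots D_m$. ∎

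## C Moments of the Input-Output Jacobian

*Proof of Corollary 3.2.* **Mean.** Take expectations in (1).

**Higher moments.** We use the argument of Aida & Stroock (1994). The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that
$$\operatorname{Ent}(f^2):=\mathbb E[f^2\log f^2]-\mathbb E[f^2]\log\mathbb E[f^2]\le2\,\mathbb E\|\nabla f\|^2$$
for every locally Lipschitz function $f$ of a standard Gaussian vector with $f$ and $\nabla f$ square integrable.

Let $S$ be $S_l$ or $\chi^2_{n_L}$. In either case $\sqrt S$ is a $1$-Lipschitz function of a standard Gaussian vector. Put $\nu(t)=(\mathbb ES^t)^{1/t}$. For $t\ge1$, taking $f=S^{t/2}$ gives
$$\operatorname{Ent}(S^t)\le2t^2\,\mathbb ES^{t-1}\le2t^2\nu(t)^{t-1}.$$
Therefore $\nu'(t)=t^{-2}\nu(t)^{1-t}\operatorname{Ent}(S^t)\le2$, and
$$\mathbb ES^t\le\big(\mathbb ES+2(t-1)\big)^t\le(\mathbb ES)^t\exp\{2t(t-1)/\mathbb ES\}.$$
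Applying this to each factor in $\mathbb E\|Ju\|^{2t}\le\mathbb ED_*^t$ proves (ii).

**Singular values.** If $j>\min_ln_l$, then $s_j=0$. Otherwise $s_j^{2j}$ is at most the $j$th elementary symmetric polynomial in the eigenvalues of $J^TJ$. This polynomial is the sum of the $\binom{n_0}j\le n_0^j$ principal minors of order $j$. Each minor has the form $\operatorname{vol}^2(JU)$, so by (2) its mean is at most $(n_L/n_0)^j(c^j\mathscr M)^d$. Thus $\mathbb Es_j^{2j}\le n_L^j(c^j\mathscr M)^d$, and Jensen's inequality gives (iii). ∎

*Proof of Corollary 3.3.* Condition on $\mathcal F_{l-1}$. Let $\tau=J_{l-1}u$, which we may assume nonzero, and let $\tau_{[r]}$ be its patch at position $r$. Each coordinate occurs in $p_l$ patches, so the numbers $\omega_r=\|\tau_{[r]}\|^2/(p_l\|\tau\|^2)$ sum to one.

At a fixed position, the layer is a fully-connected maxout layer acting on the patch. Proposition B.1 with $m=1$ gives
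$$\|J_lu\|^2=\frac c{n_{l-1}}\|\tau\|^2\sum_{r:\,\omega_r>0}\omega_rR_r,\qquad\chi^2_{n_l}\le_{st}R_r\le_{st}S_l.$$
The $R_r$ may be dependent. Still, the sum has conditional mean in $[n_l,n_l\mathscr M]$, and by convexity its conditional $t$th moment is at most $\mathbb ES_l^t$. For the output layer the same holds with $c$ replaced by $1$ and $R_r\sim\chi^2_{n_L}$. Iterating yields (i) and $\mathbb E\|Ju\|^{2t}\le\mathbb ED_*^t$, hence (ii). ∎

## D Equality in Distribution

*Proof of Theorem 3.4.* We construct the variables in (3) from the network. Put $\mathfrak x_l=(x^{(l)},\beta)$ and $\mathfrak u_l=(J_lu,0)$. Let $Q_l=\|\mathfrak x_l\|^2$ and write
$$\mathfrak u_l=a_le_l+w_le_l',\qquad e_l=\mathfrak x_l/\|\mathfrak x_l\|,$$
where $w_l\ge0$ and $e_l'$ is a unit vector orthogonal to $e_l$. The values at $l=0$ agree with the statement.

Condition on the parameters of the first $l-1$ layers. The pre-activations of layer $l$ can be written as $\sigma_l\langle V_{i,k},\mathfrak x_{l-1}\rangle$ with independent standard Gaussian vectors $V_{i,k}\in\mathbb R^{n_{l-1}+1}$. The selection depends only on the components $\langle V_{i,k},e_{l-1}\rangle$, which are independent of the components along $e'_{l-1}$. Hence
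$$x^{(l)}=\sigma_l\sqrt{Q_{l-1}}\,\xi,\qquad J_lu=\sigma_l(a_{l-1}\xi+w_{l-1}g),$$
where the entries of $\xi$ are independent copies of $\Xi$, and $g$ is an independent standard Gaussian vector. Up to this point we have followed Tseran & Montúfar (2023).

Now define
$$S_l=\|\xi\|^2,\qquad Z_l=\langle g,\xi\rangle/\|\xi\|,\qquad T_l=\|g\|^2-Z_l^2.$$
By rotation invariance of $g$, these are independent with the stated laws. Their conditional joint law does not depend on the earlier layers, so the triples are independent across $l$.

The formula for $x^{(l)}$ gives the recursion for $Q_l$. The component of $J_lu$ along $x^{(l)}$ is $y_l$, and the remainder has squared norm $\sigma_l^2T_lw_{l-1}^2$. Since $\|x^{(l)}\|^2=\kappa_lQ_l$, we obtain
$$a_l=\frac{\langle J_lu,x^{(l)}\rangle}{\sqrt{Q_l}}=\sqrt{\kappa_l}\,y_l,\qquad w_l^2=\|J_lu\|^2-a_l^2=(1-\kappa_l)y_l^2+\sigma_l^2T_lw_{l-1}^2.$$
This proves (3). The output layer multiplies $\|J_du\|^2=a_d^2+w_d^2$ by an independent $\chi^2_{n_L}/n_d$.

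If $\beta=0$, then $\kappa_l=1$. With $G_l=\prod_{j\le l}\sigma_j\sqrt{S_j}$, the recursion becomes
$$\frac{w_l}{G_l}=w_0\sqrt{\pi_l},\qquad\frac{a_l}{G_l}=\frac{a_{l-1}}{G_{l-1}}+w_0Z_l\sqrt{\pi_{l-1}/S_l}.$$
Summing over $l$ and using (6) gives (4). ∎

*Proof of Corollary 3.5.* For $\beta=0$, (3) gives
$$\mathbb Ea_l^2=\sigma_l^2\big(n_l\mathscr M\,\mathbb Ea_{l-1}^2+\mathbb Ew_{l-1}^2\big),\qquad\mathbb Ew_l^2=\sigma_l^2(n_l-1)\,\mathbb Ew_{l-1}^2.$$
Divide both by $\prod_{j\le l}\sigma_j^2n_j\mathscr M$. The second quantity becomes $(1-\rho^2)\theta_l$. The first starts at $\rho^2$ and increases by $(1-\rho^2)\theta_{l-1}/(n_l\mathscr M)$ at step $l$. Add the two at $l=d$ and use (6). For equal widths, the sum defining $\eta_d$ is geometric. ∎

## E Wide and Deep Networks

All hidden widths equal $n$ in this section. The letter $C$ denotes positive constants depending only on $K$, which may change from line to line.

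### E.1 A Linear Recursion

Put $\gamma=c\mathscr M$ and $X_l=S_l/(n\mathscr M)$. The $X_l$ are i.i.d., with $\mathbb EX_l=1$ and $\mathbb EX_l^2=1+v/n$. Set $A_0=\rho^2$, $B_0=1-\rho^2$, $q_0=1$, and for $l\ge1$,
$$A_l=\frac{n_0}n\mathbb E[a_l^2\mid X_1,X_2,\dots],\qquad B_l=\frac{n_0}n\mathbb E[w_l^2\mid X_1,X_2,\dots],\qquad q_l=\frac{n_0Q_l}{nQ_0}.$$
The factor $n_0/n$ accounts for the different fan-in of the first layer. Averaging (3) over the $Z_l$ and $T_l$ gives
$$\begin{aligned}
q_l&=\gamma X_lq_{l-1}+\varepsilon,\qquad \kappa_l=1-\varepsilon/q_l,\\
\widetilde A_l&:=\gamma X_lA_{l-1}+\tfrac cnB_{l-1},\\
A_l&=\kappa_l\widetilde A_l,\qquad B_l=(1-\kappa_l)\widetilde A_l+c\big(1-\tfrac1n\big)B_{l-1}.
\end{aligned}\tag{7}$$
In particular, $A_l$, $B_l$ and $q_l$ depend only on $X_1,\dots,X_l$. Writing $\mu_l=\mathbb E[A_l+B_l]$, we have $\mu_d=\frac{n_0}{n_L}\mathbb E\|Ju\|^2$.

For $\gamma=1$, (7) gives $\mu_l=\mathbb EA_{l-1}+c\,\mathbb EB_{l-1}$. Equivalently,
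$$\mu_{l-1}-\mu_l=(1-c)\,\mathbb EB_{l-1},\qquad\mu_l=c\mu_{l-1}+(1-c)\,\mathbb EA_{l-1}.\tag{8}$$
So in this case $\mu_l$ is nonincreasing and $\mu_l\ge c^l$.

### E.2 Lower Bound

**Lemma E.1.** *Let $\gamma\ge1$, $\varepsilon\ge0$ and $q_0=1$. For any initial values $A_0,B_0\ge0$ and any $d\ge1$, the solution of (7) satisfies*
$$\mathbb EA_d\ge\frac{\gamma^d}{C}\,\frac{A_0+B_0/n}{1+\varepsilon\min\{d,n\}}.$$

*Proof.* Put $\Pi_1=1$, $\Pi_j=X_2\cdots X_j$, and $\Lambda=\sum_{j=1}^d\Pi_j^{-1}$. Dropping nonnegative terms in (7) gives $A_d\ge\widetilde A_1\gamma^{d-1}\Pi_d\prod_{l\le d}\kappa_l$. Since $\kappa_l=\gamma X_lq_{l-1}/q_l$, solving the recursion for $q_d$ gives
$$\prod_{l=1}^d\kappa_l=\frac{\gamma^dX_1\Pi_d}{q_d}=\Big(1+\varepsilon\sum_{j=1}^d\frac1{\gamma^jX_1\Pi_j}\Big)^{-1}.$$
By the Paley–Zygmund inequality, the event $\{X_1\ge1/2\}$ has probability at least $1/(4+4v)$. On this event, $\widetilde A_1\ge\gamma(A_0+B_0/n)/(2\mathscr M)$ and $\prod_l\kappa_l\ge(1+2\varepsilon\Lambda)^{-1}$. As $X_1$ is independent of $(\Pi_d,\Lambda)$,
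$$\mathbb EA_d\ge\frac{\gamma^d}C\Big(A_0+\frac{B_0}n\Big)\widehat{\mathbb E}\Big[\frac1{1+2\varepsilon\Lambda}\Big],\qquad\widehat{\mathbb E}[\,\cdot\,]:=\mathbb E[\Pi_d\,\cdot\,].\tag{9}$$

Under this new probability measure, $X_2,\dots,X_d$ are i.i.d., with $\widehat{\mathbb E}X_l^{-1}=1$ and $\widehat{\mathbb E}X_l^{-1/2}=\mathbb E\sqrt{X_1}$. The quantity
$$n\big(1-\mathbb E\sqrt{X_1}\big)=\tfrac12\,\mathbb E\big[n(\sqrt{X_1}-1)^2\big]$$
is positive for every $n$. By the central limit theorem, $\sqrt n(\sqrt{X_1}-1)$ converges in law to $N(0,v/4)$. Fatou's lemma then shows that the lower limit of this quantity is at least $v/8>0$. Hence $\mathbb E\sqrt{X_1}\le e^{-\alpha/n}$ for all $n$, with some $\alpha=\alpha(K)>0$.

For $kn<d$, let $\Lambda_k$ be the part of the sum $\Lambda$ with $kn<j\le(k+1)n$. It is the product of $\Pi_{kn+1}^{-1}$, which has $kn$ factors, and an independent sum of at most $\min\{d,n\}$ terms, each of $\widehat{\mathbb E}$-mean one. Thus
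$$\widehat{\mathbb E}\sqrt\Lambda\le\sum_{k}\widehat{\mathbb E}\sqrt{\Lambda_k}\le\sum_{k\ge0}e^{-\alpha k}\sqrt{\min\{d,n\}}\le C\sqrt{\min\{d,n\}}.$$
Jensen's inequality now gives
$$\widehat{\mathbb E}\Big[\frac1{1+2\varepsilon\Lambda}\Big]\ge\big(1+\sqrt{2\varepsilon}\,\widehat{\mathbb E}\sqrt\Lambda\big)^{-2}\ge\frac1{C(1+\varepsilon\min\{d,n\})}.$$
Insert this into (9). ∎

### E.3 Upper Bound

Put $\omega=\rho^2+(1+\varepsilon)/n$. For $\gamma=1$, iterating the second identity in (8) and using $A_0\le1$ gives
$$\mu_l\le c^{l-1}+(1-c)\sum_{j=1}^{l-1}c^{l-1-j}\,\mathbb EA_j\qquad(l\ge1).\tag{10}$$

**Lemma E.2.** *Let $K\ge3$ and $\gamma=1$. Then $z_r:=(1+\varepsilon r)\,\mathbb EA_r\le C\omega$ for $1\le r\le n$.*

*Proof.* Fix $r$, and define the weights
$$f_l=\frac{q_l}{q_l+\varepsilon(r-l)},\qquad0\le l\le r.$$
Then $f_r=1$ and $f_0=1/(1+\varepsilon r)$. By (7) and convexity of $s\mapsto1/s$,
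$$\kappa_{l+1}f_{l+1}=\frac{f_lX_{l+1}}{f_lX_{l+1}+1-f_l}\le f_l\big(f_l+(1-f_l)X_{l+1}\big).$$
Multiply by $\widetilde A_{l+1}$ and average over $X_{l+1}$, which is independent of $(A_l,B_l,f_l)$. This gives
$$\mathbb E[A_{l+1}f_{l+1}]\le\Big(1+\frac vn\Big)\mathbb E[A_lf_l]+\frac1n\mathbb E[B_lf_l].$$
We iterate this inequality, using $(1+v/n)^r\le e^v$ and
$$(1+\varepsilon r)f_l=\varepsilon(r-l)f_l+(1+\varepsilon l)f_l\le q_l+1+\varepsilon l.$$
The result is
$$z_r\le e^v\Big(\rho^2+\frac1n\sum_{l=0}^{r-1}\mathbb E[q_lB_l]+\frac1n\sum_{l=0}^{r-1}(1+\varepsilon l)\,\mathbb EB_l\Big).\tag{11}$$

Each of the two sums in (11) is at most
$$\frac1{1-c}\Big(1+\varepsilon\sum_{l=1}^{r-1}\mu_l\Big).\tag{12}$$
For the second sum, this follows from the first identity in (8) by summation by parts. For the first sum, (7) gives
$$q_lB_l=\varepsilon(A_l+B_l)+c\big(1-\tfrac1n\big)X_lq_{l-1}B_{l-1}.$$
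Hence $\mathbb E[q_lB_l]\le\varepsilon\mu_l+c\,\mathbb E[q_{l-1}B_{l-1}]$. Summing over $l$ and using $q_0B_0\le1$ gives (12).

By (10), and since $\varepsilon\,\mathbb EA_j\le z_j$ for $j\ge1$,
$$\varepsilon\sum_{l=1}^{r-1}\mu_l\le\frac\varepsilon{1-c}+\sum_{j=1}^{r-1}z_j.$$
Combining this with (11) and (12), we find a constant $C_0=C_0(K)$ such that
$$z_r\le C_0\omega+\frac{C_0}n\sum_{j=1}^{r-1}z_j\qquad(1\le r\le n).$$
Induction on $r$ yields $z_r\le C_0\omega(1+C_0/n)^{r-1}\le C_0e^{C_0}\omega$. ∎

### E.4 Proofs of Theorem 3.6 and Corollary 4.1

*Proof of Theorem 3.6.* Monotonicity follows from (8). For $K=2$ we have $\mu_d=1$, and the right side of (5) lies in $[1,3]$. Assume now that $K\ge3$, so $c=1/\mathscr M<1$.

**Upper bound.** Let $d\le n$. For $1\le j<d$,
$$\frac{1+\varepsilon d}{1+\varepsilon j}\le\frac dj\le1+d-j.$$
So (10) and Lemma E.2 give
$$\mu_d\le c^{d-1}+\frac{C\omega}{1+\varepsilon d}\sum_{j=1}^{d-1}(1+d-j)c^{d-1-j}\le C\Big(c^d+\frac\omega{1+\varepsilon d}\Big).$$
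For $d>n$, use $\mu_d\le\mu_n$ together with $c^n\le Cn^{-2}\le C\omega/(1+\varepsilon n)$.

**Lower bound.** It suffices to bound each term on the right of (5) by $C\mu_d$. We already know that $\mathscr M^{-d}=c^d\le\mu_d$. Since $A_0+B_0/n\ge\max\{\rho^2,1/n\}$, Lemma E.1 handles the terms with numerators $\rho^2$ and $1/n$.

The term with numerator $\varepsilon/n$ is at most $1/(n\min\{d,n\})$. For $d=1$, this is at most $\mu_1/c$. For $d\ge2$, condition on $X_1$. The sequence $(A_{l+1},B_{l+1},q_{l+1}/q_1)_{l\ge0}$ solves (7) with $\varepsilon$ replaced by $\varepsilon/q_1\le1$. Lemma E.1 therefore gives
$$\mu_d\ge\frac{\mathbb E[A_1+B_1/n]}{C(1+\min\{d,n\})}\ge\frac{\mu_1}{2Cn\min\{d,n\}}.$$
Since $\mu_1\ge c$, the proof is complete. ∎

*Proof of Corollary 4.1.* For $c<1/\mathscr M$, use Corollary 3.2(i). For $c\ge1/\mathscr M$, Lemma E.1 gives
$$\mu_d\ge\frac{(c\mathscr M)^d}{Cn(1+\varepsilon n)}.$$
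This diverges if $c>1/\mathscr M$. If $c=1/\mathscr M$, it is a positive lower bound for a nonincreasing sequence that starts at $\mu_0=1$. ∎

## F Distortion and NTK

*Proof of Corollary 5.1.* For each $x\ne0$, the network is almost surely affine near $x$. By Fubini's theorem, almost surely this holds at almost every point of $M$. The area formula for Lipschitz maps then gives
$$\operatorname{vol}_m(\mathcal N(M))=\int_M\sqrt{\operatorname{vol}^2(J(x)U_x)}\,dx,$$
where $U_x$ is an orthonormal basis of the tangent space at $x$. By (2) and Jensen's inequality, the integrand has mean at most $(n_L/n_0)^{m/2}(c^m\mathscr M)^{d/2}$. For $m=1$, Jensen's inequality on $M$ gives $\operatorname{len}(\mathcal N(M))^{2t}\le\int_M\|J(x)U_x\|^{2t}dx$, and Corollary 3.2(ii) applies. ∎

*Proof of Corollary 5.2.* In the hidden layers, only the selected weights have nonzero derivatives. The chain rule gives
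$$\Theta(x,x)=\|x^{(d)}\|^2+\sum_{l=1}^d\|x^{(l-1)}\|^2\,\|\nabla_{x^{(l)}}\mathcal N\|^2.$$
Given the first $l$ layers, $\nabla_{x^{(l)}}\mathcal N$ is the gradient of an independent network with $d-l$ hidden layers at the nonzero input $x^{(l)}$. Sum Corollary 3.5 over an orthonormal basis containing $x^{(l)}/\|x^{(l)}\|$. This shows that the conditional mean of $\|\nabla_{x^{(l)}}\mathcal N\|^2$ is the constant $(1+(n-1)\eta_{d-l})/n$. For $l=d$ the same formula holds because $\mathbb E\|W^{(L)}\|^2=1$.

By (3), $\mathbb E\|x^{(l)}\|^2=\|x\|^2$ for every $l$, which proves the identity. Finally, $\eta_j=1$ for $K=2$, while for $K\ge3$
$$0\le\eta_j\le\mathscr M^{-j}+\frac1{n(\mathscr M-1)}.$$
Summing over $j$ gives the stated orders. ∎
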